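\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\labelenumi}{(\roman{enumi})}
\allowdisplaybreaks

\begin{document}
\title{Input Weights, Static Friction, and Deadlocks in Control Barrier
Function-Based Navigation of Unicycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how the weighting of linear and angular velocity in a
control barrier function-based quadratic program determines the deadlocks of
differential-drive robots. The barriers are imposed on a point at distance $l$
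ahead of the wheel axle, and the nominal controller is proportional feedback on
that point. Among the smooth state-dependent weights that do not depend on the
goal or the obstacles, we characterize those for which one robot converges
almost globally in every environment of disjoint discs. Up to scale, the only
constant cost that qualifies is $v^2+l^2\omega^2$. The cost $v^2+ml^2\omega^2$
with $m>1$ acts as static friction: in the limit of small $l$ and large barrier
slope, a disc stops a robot that starts facing its goal over a fraction
$(m-1)/(m+1)$ of the disc's width. For teams with fixed goals in the empty
plane, $m=1$ gives no attracting deadlock once the goals are far enough apart,
whereas every $m\neq1$ gives one for some formations with arbitrarily large
spacing.
\end{abstract}

\section{Introduction}

Control barrier functions (CBFs) enforce safety by replacing a nominal input
with the closest safe one. For a differential-drive robot, measuring closeness
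requires an exchange rate between linear and angular velocity. The navigation
framework of Mestres, Nieto-Granda, and Cort\'es~\cite{MNC} encodes this rate in
a state-dependent weighting matrix $\Gamma$. They report that
$\Gamma=\diag(5,1)$ helps to avoid deadlocks, and they list separately the offset
$l=0.2$ of the point on which the barriers are imposed. These two values satisfy
$5=1/l$. This paper asks whether that relation is forced: which weights keep the
robots free of attracting deadlocks, and what do the other weights do?

\subsubsection*{Literature Review}
CBF-based quadratic programs (QPs)~\cite{AXGT} are commonly applied to unicycles
through a look-ahead point~\cite{OS,GBE}. The closest precedent for our question
is~\cite{EGE}, which uses the weight $\diag(1,l)$ and remarks, without analysis,
that it alleviates deadlocks. Undesired equilibria of CBF-based controllers are
studied in~\cite{RAT,TD,CMCD,MCDC}. In particular,~\cite{CMCD} computes their
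Jacobian for a weighted filter with one constraint, and~\cite{MCDC} shows that
they can form a continuum and gives a global analysis of planar linear systems.
Conditions that compare the curvature of an obstacle with the conditioning of a
potential appear for holonomic robots in~\cite{AK,PKR}. The work~\cite{CLXBO}
describes a different deadlock of nonholonomic robots, which involves the shape
of the body. For teams,~\cite{GLS} interprets deadlocks as force balances,
and~\cite{JSW} relates the liveness of centralized filters to the instability of
their two-agent equilibria. To our knowledge, no earlier work characterizes the
weights that avoid attracting deadlocks, or determines which approaches to an
obstacle a given weight stops.

\subsubsection*{Statement of Contributions}
We consider linear barrier conditions with a common slope, no input bounds, and,
except in the last contribution, proportional feedback on the look-ahead point.
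Our first contribution characterizes the smooth weights, independent of the goal
and the obstacles, that give one robot almost global convergence in every
environment of disjoint discs. Among the weights that do not depend on the
heading, the choice of~\cite{MNC,EGE} is the only one, up to scaling of the
cost. Our second contribution concerns constant diagonal weights and one disc.
We show that the tolerance on the weight is of the order of $l$ over the radius.
We also show that a robot that starts facing its goal obeys Coulomb's law of
static friction when turning is overpriced, up to explicit errors that vanish
for small offset and large slope. Our third contribution treats the network
optimizer of~\cite{MNC} for teams with fixed goals and no obstacles. Among
constant diagonal weights, the same choice is the only one for which, at every
team size, spreading out the goals removes all attracting deadlocks. Our last
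contribution shows that the nominal controller matters. For steering laws of the
type used in~\cite{MNC}, every goal-independent weight of bounded condition
number has an attracting deadlock behind some disc.

\section{Preliminaries}

This section fixes the notation and states the standard results that we use.

\subsubsection*{Notation}
We write $R_\theta$ for the planar rotation by $\theta$, and $J=R_{\pi/2}$. For
a positive definite matrix $M$, we let $\norm{x}_M^2=x^TMx$, and $\cond M$ is the
ratio of its largest to its smallest eigenvalue. A null set is a set of Lebesgue
measure zero.

\subsubsection*{Parametric Quadratic Programs}
The optimizer of a strongly convex QP whose data depend continuously on a
parameter is continuous near every parameter at which the QP is strictly
feasible, cf.~\cite{MAC}. A continuous map that agrees at each point with one of
finitely many smooth maps is locally Lipschitz~\cite[Ch.~4]{Sch}.

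\subsubsection*{Unstable Equilibria}
The following argument is standard, cf.~\cite{PP}.

\begin{lemma}[Null basins]\label{lem:null}
Let $\mathcal E$ be a set of equilibria of a locally Lipschitz vector field.
Suppose that near each of them the field is smooth, and that its Jacobian there
has a positive eigenvalue. Then the initial conditions whose solutions converge
to a point of $\mathcal E$ form a null set.
\end{lemma}
\begin{proof}
By the center-stable manifold theorem~\cite[Thm.~III.7]{Shub}, each point of
$\mathcal E$ has a neighborhood such that the solutions that stay in it start in
a null set. Countably many of these neighborhoods cover $\mathcal E$. The set in
question is therefore contained in countably many images of null sets under the
backward flow, which is locally Lipschitz.
\end{proof}

\section{Problem Statement}

Consider a unicycle with heading $\theta$ and input $u=(v,\omega)$. Let
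$e=(\cos\theta,\sin\theta)$ and $f=Je$, and let $p$ be the point at distance
$l>0$ ahead of the axle. Its velocity is $w=Tu$, where $T=[\,e\ \ lf\,]$ is
invertible. With state $\xi=(p,\theta)$ and input $w$, the dynamics are
\begin{equation}\label{eq:dyn}
\dot p=w,\qquad \dot\theta=f^Tw/l .
\end{equation}
A \emph{weight} is a smooth map $\xi\mapsto\Gamma(\xi)$ into the invertible
$2\times2$ matrices. It is chosen before the goal and the obstacles. The cost
$\norm{\Gamma(u-u_{\rm nom})}^2$ of~\cite{MNC} equals $\norm{w-F}_M^2$, where
\[
F=Tu_{\rm nom},\qquad M=T^{-T}\Gamma^T\Gamma\,T^{-1}.
\]
For a constant weight $\Gamma=\diag(\gamma_v,\gamma_\omega)$, we scale the cost
so that
\begin{equation}\label{eq:m}
M=ee^T+m\,ff^T,\qquad m=\Big(\frac{\gamma_\omega}{l\gamma_v}\Big)^2 .
\end{equation}
Unless stated otherwise, the nominal controller for the goal $q$ is
\begin{equation}\label{eq:nom}
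F=q-p .
\end{equation}
A gain $k$ in~\eqref{eq:nom} is removed by rescaling time, which replaces the
barrier slope $\alpha>0$ below by $\alpha/k$.

\subsubsection*{Avoiding obstacles}
A \emph{disc environment} consists of finitely many pairwise disjoint closed
discs, with centers $c_k$ and radii $R_k$, and a goal $q$ outside them. The radii
include any safety margin. With $h_k=\frac12(\norm{p-c_k}^2-R_k^2)$, a single
robot applies the optimizer of
\begin{equation}\label{eq:qp}
\min_w\ \tfrac12\norm{w-F}_M^2\quad\text{s.t.}\ \ \nabla h_k^Tw\ge-\alpha h_k\ \ \forall k .
\end{equation}
For one robot, the distributed algorithm of~\cite{MNC} reduces to this filter.

\subsubsection*{Avoiding inter-agent collisions}
For $N$ robots with fixed goals $q_i$ and no obstacles, we stack the vectors of
the robots and let $M$ be block diagonal. Let
$h_{ij}=\frac12(\norm{p_i-p_j}^2-d^2)$. Following~\cite{MNC}, each constraint is
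split by means of mismatch variables $z_{ij}$, which are regularized with a
parameter $\epsilon\ge0$:
\begin{align}\label{eq:team}
&\min_{w,z}\ \tfrac12\norm{w-F}_M^2+\epsilon\textstyle\sum_{i\ne j}z_{ij}^2\\
&\ \text{s.t.}\ \ (p_i-p_j)^Tw_i+\tfrac\alpha2h_{ij}\ge z_{ij}-z_{ji}\quad\forall i\ne j.\notag
\end{align}
For $\epsilon=0$, we eliminate $z$ and identify~\eqref{eq:team} with the
centralized QP with constraints $\nabla h_{ij}^Tw\ge-\alpha h_{ij}$. The team
applies the optimal $w$. This is the controller that the algorithm of~\cite{MNC}
is designed to track.

\subsubsection*{Deadlocks and traps}
A state is \emph{safe} if all barrier functions are nonnegative. A \emph{contact}
is a constraint whose barrier function vanishes. Both QPs are strictly feasible
at safe states. In~\eqref{eq:qp} there is at most one contact, and one can take
a small multiple of its gradient, or $w=0$ if there is none. In~\eqref{eq:team},
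take $w=p$ and $z_{ij}=\frac14(p_i-p_j)^T(p_i+p_j)$. Hence the closed loop is
continuous near the safe set. This set is forward invariant and is the closure
of its interior.

A \emph{deadlock} is a safe equilibrium with $p\ne q$. Deadlocks need not be
isolated, so we use the following notion of attraction. A deadlock is a
\emph{trap} if, for each of its neighborhoods $U$, all solutions from
sufficiently close safe states stay in $U$ and converge to deadlocks.
Convergence is \emph{almost global} if $p(t)\to q$ from all safe states outside a
null set. A trap rules out almost global convergence. Our goal is to determine
how these two properties depend on $\Gamma$.

\section{Weights with Almost Global Convergence}

In this section we derive a stability test for deadlocks and use it to classify
the weights. For $x\in\real^{2N}$, denote the derivative along~\eqref{eq:dyn}
with $w=x$ by
\[
\Lc_x=\sum_i\Big(x_i^T\frac{\partial}{\partial p_i}
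+\frac{f_i^Tx_i}{l}\frac{\partial}{\partial\theta_i}\Big).
\]
Given a safe state, let $h$ be the vector of the barrier functions of its
contacts, and let $A=\partial h/\partial p$. The next result adapts the Jacobian
computation of~\cite{CMCD} to~\eqref{eq:dyn} and to several contacts. It holds
for any $F$ that is smooth near the state.

\begin{lemma}[Stability test]\label{lem:test}
A safe state is an equilibrium under~\eqref{eq:qp} or~\eqref{eq:team} if and only
if
\begin{equation}\label{eq:balance}
MF+A^T\lambda=0\quad\text{for some }\lambda\ge0 .
\end{equation}
Consider a deadlock at which $A$ has independent rows and every $\lambda_k$ is
positive, and let
\[
Q(x)=x^T\Lc_x(MF)+\textstyle\sum_k\lambda_k\,x^T\nabla^2h_k\,x .
\]
Then the closed loop is smooth near the deadlock, and
\begin{enumerate}
\item if $Q$ is negative definite on $\ker A$, the deadlock is a trap;
\item if $\ker A$ is a line on which $Q$ is positive definite, the nonzero
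eigenvalues of the Jacobian are $-\alpha$ and a positive number.
\end{enumerate}
\end{lemma}
\begin{proof}
For~\eqref{eq:qp}, and for~\eqref{eq:team} with $\epsilon=0$,
condition~\eqref{eq:balance} is the KKT condition at $w=0$. For $\epsilon>0$, the
point $(w,z)=0$ is feasible, so an optimizer with $w=0$ has $z=0$. Stationarity
in $z$ then says that the two halves of each constraint have equal multipliers,
and the KKT conditions again reduce to~\eqref{eq:balance}.

Near the deadlock, impose the constraints of its contacts as equalities and drop
the others. The imposed constraints have independent gradients, so the solution
and its multipliers are smooth in $\xi$. By continuity, the multipliers stay
positive and the dropped constraints hold strictly. This solution is therefore
the optimizer. When $\epsilon>0$, each contact has
$z_{ij}=-z_{ji}=\frac14(p_i-p_j)^T(w_i+w_j)$, so eliminating $z$ adds to the cost
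a term $\frac12w^TE(p)w$ with $E\succeq0$. In the other cases set $E=0$. Thus
\[
(M+E)w=MF+A^T\lambda,\qquad Aw=-\alpha h .
\]
Define the matrix $W(\xi)$ by $Wx=\Lc_xw$. Apply $\Lc_x$ to both identities at
the deadlock, where $w=0$. We obtain $AW=-\alpha A$ and
\begin{equation}\label{eq:W}
x^T(M+E)Wx=Q(x),\qquad x\in\ker A .
\end{equation}
Hence $W$ preserves $\ker A$ and acts as $-\alpha$ on the quotient.

In case (i),~\eqref{eq:W} is a Lyapunov inequality on $\ker A$, so $W$ is Hurwitz
at the deadlock. Along solutions, $\dot w=W(\xi)w$. A quadratic Lyapunov function
for $W$ at the deadlock gives $\norm{w(t)}\le C\exp(-ct)\norm{w(0)}$, with $c>0$,
as long as $\xi$ stays in a fixed small neighborhood. By~\eqref{eq:dyn}, the
length of the trajectory is then at most a constant times $\norm{w(0)}$, which
tends to zero as $\xi(0)$ approaches the deadlock. Nearby solutions therefore
stay close and converge, necessarily to deadlocks.

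In case (ii),~\eqref{eq:W} shows that $W$ has a positive eigenvalue on $\ker A$.
Write~\eqref{eq:dyn} as $\dot\xi=Gw$. The Jacobian $G\,\partial w/\partial\xi$ has
the same nonzero eigenvalues as $W=(\partial w/\partial\xi)\,G$.
\end{proof}

Consider one robot on the boundary of a disc of radius $R$, with outward unit
normal $n$ and tangent $\eta=Jn$. If $F\neq0$, the robot is at a deadlock if and
only if $MF=-sn$ for some $s>0$. Lemma~\ref{lem:test} then applies, and the
relevant sign is that of
\begin{equation}\label{eq:Lgen}
\Lambda=Q(\eta)=s/R+\eta^T\Lc_\eta(MF).
\end{equation}
Under~\eqref{eq:nom}, this becomes
\begin{equation}\label{eq:L}
\Lambda=s/R-\eta^TM\eta-s\,\eta^T(\Lc_\eta M)M^{-1}n .
\end{equation}
The goal $q=p-sM^{-1}n$ lies outside the disc if and only if $\norm{F+Rn}>R$,
that is,
\begin{equation}\label{eq:out}
s/R>2\,n^TM^{-1}n\,/\,\norm{M^{-1}n}^2 .
\end{equation}
We also use the planar identity $\eta^TM\eta=\det M\;n^TM^{-1}n$. The
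classification rests on the fact that the last term of~\eqref{eq:L} changes sign
when the obstacle and the goal switch sides.

\begin{theorem}[Classification of weights]\label{thm:class}
Consider one robot under~\eqref{eq:nom} and~\eqref{eq:qp}, with any $\alpha>0$.
The following are equivalent:
\begin{enumerate}
\item convergence is almost global in every disc environment;
\item no environment with a single disc has a trap;
\item $M(\xi)=\mu(\xi)M_0$ for a positive function $\mu$ and a constant positive
definite matrix $M_0$ with $\cond M_0\le2$.
\end{enumerate}
If $\Gamma$ does not depend on $\theta$, these hold if and only if
$\Gamma^T\Gamma$ is everywhere a multiple of $\diag(1,l^2)$.
\end{theorem}
\begin{proof}
Statement (i) implies (ii) by the definition of a trap. Assume (ii) and fix
$\xi$. For any unit vector $n$ and any $R,s>0$ satisfying~\eqref{eq:out}, the
state $\xi$ is a deadlock for the disc centered at $p-Rn$ and the goal
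$p-sM^{-1}n$. The function $C(n)=\eta^T(\Lc_\eta M)M^{-1}n$ is a cubic form,
hence odd. If it is not identically zero, choose $n$ with $C(n)>0$, then
$R>1/C(n)$, and then $s$ large. By~\eqref{eq:L}, $\Lambda<0$, which contradicts
(ii). Therefore $C\equiv0$, which means that $M^{-1}(\Lc_\eta M)\eta$ is parallel
to $\eta$ for every $\eta$.

Let $P=M(\xi)^{1/2}$ and $S(x)=P^{-1}(\Lc_{P^{-1}x}M)P^{-1}$. The matrix $S(x)$ is
symmetric, is linear in $x$, and has $x$ as an eigenvector. It is thus diagonal
when $x$ is a coordinate vector, and by linearity it is always diagonal. A
diagonal matrix with an eigenvector off the coordinate axes is scalar. Hence
$S(x)$ is scalar for all $x$, and $\Lc_x(M/\sqrt{\det M})=0$ for all $x$ and
$\xi$. Any two states are joined by a solution of~\eqref{eq:dyn} (turn, drive,
turn), so $M=\mu M_0$ with $M_0$ constant.

The factor $\mu$ does not change the optimizer of~\eqref{eq:qp}, so from now on
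$M=M_0$. The infimum of $\Lambda$ over the values of $s$ allowed
by~\eqref{eq:out} is not attained, and it equals
\[
n^TM^{-1}n\,\big(2/\norm{M^{-1}n}^2-\det M\big).
\]
The maximum of $\det M\,\norm{M^{-1}n}^2$ over unit vectors is $\cond M$. Thus
$\cond M>2$ produces a trap, which proves (iii). Moreover, $\cond M\le2$ gives
$\Lambda>0$ at every deadlock of every disc environment.

Next assume (iii), so that $p$ obeys an autonomous planar system. We show that
this system is locally Lipschitz. With $r_k=\norm{p-c_k}$ and $n_k=(p-c_k)/r_k$,
the constraints read $n_k^Tw\ge-\alpha h_k/r_k$. Suppose that constraints $1$ and
$2$ are both active at a safe point. If $n_1=-n_2$, then $h_1=h_2=0$, which is
impossible for disjoint discs. If $n_1=n_2$ and $r_1\le r_2$, disjointness gives
$r_2-R_2>r_1$. Then
\[
h_2/r_2\ge(r_2-R_2)/2>r_1/2>h_1/r_1 ,
\]
which is also impossible. Active gradients are therefore pairwise independent.
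Locally, $w$ is a continuous selection among the smooth solutions obtained by
imposing at most two of these constraints as equalities, so it is locally
Lipschitz.

Since $w=0$ is feasible, $\norm{w-F}_M\le\norm F_M$. Hence
$V=\frac12\norm{p-q}_M^2$ satisfies $\dot V\le-\frac12\norm w_M^2$. The goal is an
isolated equilibrium. By Lemma~\ref{lem:test}(ii), all other equilibria of the
planar system are hyperbolic saddles, and so they are isolated too. By LaSalle's
principle every solution converges to one equilibrium, and Lemma~\ref{lem:null}
gives (i).

Finally, if $\Gamma$ does not depend on $\theta$, then
$M(p,\theta)=R_\theta M(p,0)R_\theta^T$. These matrices are proportional for all
$\theta$ only if they are scalar. In that case $\Gamma^T\Gamma=T^TMT$ is a
multiple of $\diag(1,l^2)$, and the converse is immediate.
\end{proof}

\section{Analysis of Constant Weights: Convergence, Tolerance, and Friction}

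Here we describe what the other diagonal weights do. Throughout the section, $M$
is given by~\eqref{eq:m}, there is one disc of radius $R$ centered at the origin,
$r=\norm p$, and $D=\norm F$. Let $g=p^TF+\alpha h$. The optimizer is $w=F$ where
$g>0$, and
\begin{equation}\label{eq:active}
w=F-\frac{g}{p^TM^{-1}p}\,M^{-1}p\qquad\text{where }g\le0 .
\end{equation}
The next result, proved in the Appendix, excludes limit cycles.

\begin{lemma}[Convergence of all solutions]\label{lem:conv}
Let $m,\alpha>0$. Along a safe solution, the times at which $g\le0$ form a closed
interval $I$. If $I$ is empty or bounded, then $p(t)\to q$. Otherwise the solution
converges to a deadlock.
\end{lemma}

Differentiating~\eqref{eq:m} gives
\begin{equation}\label{eq:LM}
\Lc_xM=\frac{1-m}{l}\,(f^Tx)(ef^T+fe^T).
\end{equation}
For $m\ne1$, we call a robot \emph{aligned} if $F=0$ or
$e=\sgn(m-1)F/\norm F$. An aligned robot has $MF=F$ and
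\begin{equation}\label{eq:aligned}
x^T\Lc_x(MF)=-x^TMx-\frac{|m-1|}{l}\,\frac{(x^TJF)^2}{\norm F},
\end{equation}
where the last quotient is read as zero if $F=0$.

\begin{proposition}[Tolerance on the weight]\label{prop:tol}
For any $\alpha>0$,
\begin{enumerate}
\item if $-\frac{l}{2R+2l}\le m-1\le\frac{l}{2R+l}$, convergence is almost global
for every goal;
\item if $m-1>\frac{l}{2R+l}$, there is a trap for all goals close enough to the
disc;
\item if $|m-1|\ge l/R$, there is a trap for every goal.
\end{enumerate}
\end{proposition}
\begin{proof}
At a deadlock, $\zeta=s/D=\norm{MF}/\norm F\ge\min\{1,m\}$. By~\eqref{eq:out},
$\eta^TM\eta=m\,n^TM^{-1}n<mD/(2R\zeta)$. From~\eqref{eq:L} and~\eqref{eq:LM},
\[
R\Lambda/D>\zeta-m/(2\zeta)-|m-1|R/l .
\]
The right-hand side increases with $\zeta$. Under the hypothesis of (i), it is
nonnegative at $\zeta=\min\{1,m\}$. Lemmas~\ref{lem:null}, \ref{lem:test},
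and~\ref{lem:conv} then give (i). An aligned robot at $p=-Rq/\norm q$ is at a
deadlock with $D=R+\norm q$ and
\[
\Lambda=D/R-m-|m-1|D/l .
\]
This is negative in case (iii), and in case (ii) when $D$ is close to $2R$.
\end{proof}

We next determine which approaches to the disc are stopped. Let $a=-p/r$ be the
inward normal, and let $\phi$ be the signed angle from $a$ to $e$.
By~\eqref{eq:active}, the filter subtracts from $F$ a nonnegative multiple of
\[
M^{-1}a=\cos\phi\;e-m^{-1}\sin\phi\;f .
\]
The angle $\chi(\phi)$ from $a$ to $M^{-1}a$ is smooth, odd, and $\pi$-periodic,
with
\begin{align*}
\chi(\phi)&=\phi-\arctan(m^{-1}\tan\phi)\quad\text{for }|\phi|<\pi/2,\\
\chi'(\phi)&=1-m/(m^2\cos^2\phi+\sin^2\phi).
\end{align*}
Its maximum $\psi^*$ satisfies
\begin{equation}\label{eq:cone}
\sin\psi^*=\frac{|m-1|}{m+1},\qquad \tan\psi^*=\frac{|m-1|}{2\sqrt m}.
\end{equation}
The least positive maximizer is $\phi^*=\arctan\sqrt m$ if $m>1$, and
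$\phi^*=\pi-\arctan\sqrt m$ if $m<1$. In both cases $\psi^*<\phi^*$, and
\begin{equation}\label{eq:P}
0<\phi<\phi^*,\ \chi(\phi)>0\ \ \Longrightarrow\ \ 0\le\chi'(\phi)\le1 .
\end{equation}
For $m<1$, the same hypotheses also give $\cos\phi<0$ and $\chi'(\phi)\le1-m$.

As the heading varies, the reaction of the obstacle thus fills a cone of
half-angle $\psi^*$ about the normal, as it does for a rough surface. A line at
distance $b$ from the center meets the circle at an angle of incidence
$\arcsin(b/R)$. Coulomb's law would therefore predict sticking when
$b<R\sin\psi^*$. The next result shows that, for $m>1$, the heading dynamics
realize this prediction.

\begin{theorem}[Friction law]\label{thm:friction}
Let $\alpha\ge2$. Suppose that the robot starts at $p_0$, with $\norm{p_0}>R$, at
distance $D_0>0$ from the goal and facing it. Let $b_0>0$ be the distance from
the center of the disc to the line through $p_0$ and $q$.
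\begin{enumerate}
\item If $m\ge\frac12$ and $b_0>\frac{m-1}{m+1}R$, then $p(t)\to q$.
\item If $m>1$, the segment from $p_0$ to $q$ meets the disc, and
\[
b_0<\frac{m-1}{m+1}R-\frac{2l}{\sqrt m}-\frac{6D_0}{\alpha},
\]
then the solution converges to a deadlock.
\end{enumerate}
\end{theorem}
\begin{proof}
If $I$ is empty, the robot follows the segment to the goal, which safety excludes
in case (ii). So let $t_0=\min I$. Until time $t_0$ the robot moves along the
segment, facing the goal. All statements below refer to times in $I$.

Let $\psi$ be the signed angle from $a$ to $F$. Since
$g=\alpha h-rD\cos\psi\le0$ and $h>0$, we have $|\psi|<\pi/2$. Since $\alpha\ge2$,
the inequality $g\le0$ also gives $p^Tq\le R^2$, and so $q^TF>0$. Therefore
\begin{equation}\label{eq:foot}
0<r\cos\psi<D .
\end{equation}
Define
\[
b=r\sin\psi,\qquad \delta=\phi-\psi,\qquad y=\psi-\chi(\phi).
\]
By reflection symmetry we may assume $\psi(t_0)>0$. Then $b(t_0)=b_0$,
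$\delta(t_0)=0$, and $y(t_0)>0$.

Let $w_a=a^Tw=-\dot r=\alpha h/r>0$. Let $w_\parallel$ and $w_\perp$ be the
components of $w$ along $F/D$ and $JF/D$. Then
$w_\parallel\cos\psi=w_a+w_\perp\sin\psi$. By~\eqref{eq:active},
$w_\perp=\kappa\sin y$, where $\kappa=\norm{w-F}$ is continuous. The vectors $a$,
$F$, and $e$ rotate at the rates $-w^TJa/r$, $-w_\perp/D$, and
$(w_\perp\cos\delta-w_\parallel\sin\delta)/l$, respectively. It follows that
\begin{subequations}\label{eq:angles}
\begin{align}
\dot\psi&=\frac{w_a\tan\psi}{r}+w_\perp\Big(\frac1{r\cos\psi}-\frac1D\Big),\\
\dot\delta&=\frac{w_\perp\cos\phi-w_a\sin\delta}{l\cos\psi}+\frac{w_\perp}{D},\label{eq:delta}\\
\dot b&=w_\perp\Big(1-\frac{r\cos\psi}{D}\Big).\label{eq:b}
\end{align}
\end{subequations}

\emph{Step 1: $y>0$ on $I$.} Consider an interval starting at $t_0$ on which
$y>0$. There $w_\perp\ge0$. By~\eqref{eq:foot} and~\eqref{eq:b}, $b$ is
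nondecreasing, so $\psi=\arcsin(b/r)$ is positive and strictly increasing. For
$m=1$ we have $y=\psi$, and the claim follows. Let $m\neq1$.
Equation~\eqref{eq:delta} has the form
$\dot\delta=w_\perp(1/l+1/D)+O(|\delta|)$ on compact time intervals, so
$\delta\ge0$. Moreover,
\begin{equation}\label{eq:branch}
0<\psi\le\phi<\phi^*\quad\text{as long as }\psi\le\psi^* ,
\end{equation}
because $\phi(t_0)=\psi(t_0)$ and $\chi(\phi)<\psi$ prevents $\phi$ from reaching
$\phi^*$. Now $\dot y=(1-\chi')\dot\psi-\chi'\dot\delta$. When $\psi\le\psi^*$ and
$\chi(\phi)>0$, the terms that contain $w_a$ are nonnegative
by~\eqref{eq:P} and~\eqref{eq:branch}. At such times,
\begin{equation}\label{eq:y}
\dot y\ge\kappa\sin y\,\Big(\frac{1-\chi'}{r\cos\psi}-\frac1D-\frac{\chi'\cos\phi}{l\cos\psi}\Big).
\end{equation}
Suppose that $y$ has a first zero $t'\in I$. Then
$0<\psi(t')=\chi(\phi(t'))\le\psi^*$, so~\eqref{eq:y} holds just before $t'$. It
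gives $\dot y\ge-Cy$ there for some constant $C$, which contradicts $y(t')=0$.
Hence $y>0$, and the conclusions above hold on all of $I$.

\emph{Step 2: proof of (i).} Suppose that $p(t)\not\to q$. By
Lemma~\ref{lem:conv}, the solution converges to a deadlock, where $F$ is a
positive multiple of $M^{-1}a$. Hence $y\to0$ and $\lim\psi\le\psi^*$. This gives
$b_0\le\lim b\le R\sin\psi^*$, which is a contradiction if $m\ge1$.

Let $\frac12\le m<1$. For large $t$ we have $\chi(\phi)>0$, and so $\cos\phi<0$
and $1-\chi'\ge\frac12$. For large $t$ we also have $r\le\norm q$, which is
equivalent to $D\ge2r\cos\psi$. Then~\eqref{eq:y} gives $\dot y\ge0$, which is
incompatible with $y>0$ and $y\to0$.

\emph{Step 3: proof of (ii).} Initially $\sin\psi\le b_0/R<\sin\psi^*$. As long
as $\psi\le\psi^*$, the inequalities $y>0$ and~\eqref{eq:branch} give
\[
\delta\le\phi-\chi(\phi)\le\arctan(1/\sqrt m)=\pi/2-\phi^* .
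\]
Therefore $\sin\delta\le\cos\phi\le\cos\psi$, and
$\cos\psi=\cos(\phi-\delta)\le\cos\phi+\sin\delta\le2\cos\phi$.
Equation~\eqref{eq:delta} then yields $l\dot\delta\ge w_\perp/2-w_a$, so
\[
\dot b\le w_\perp\le2l\dot\delta-2\dot r .
\]
From $r(r-R)/2\le h\le rD/\alpha$ we get $r(t_0)-R\le2D_0/\alpha$. Integrating,
\begin{equation}\label{eq:bbound}
b\le b_0+\frac{2l}{\sqrt m}+\frac{4D_0}{\alpha}<R\sin\psi^*-\frac{2D_0}{\alpha}.
\end{equation}
Since $\sin\psi\le b/R$, the angle $\psi$ never reaches $\psi^*$,
and~\eqref{eq:bbound} holds on all of $I$.

Suppose that $I$ has a last time. At that time $w=F$ and
\[
0\le\dot g=D\big(D-(\alpha-1)r\cos\psi\big).
\]
Since $\dot D=-w_\parallel\le0$, it follows that
$r\cos\psi\le D_0/(\alpha-1)\le2D_0/\alpha$. Thus
$b\ge r-r\cos\psi\ge R-2D_0/\alpha$, which contradicts~\eqref{eq:bbound}. Hence
$I$ is unbounded, and Lemma~\ref{lem:conv} completes the proof.
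\end{proof}

\begin{remark}[Capture width]
Fix $m\ge\frac12$ and let $l/R\to0$ and $D_0/(\alpha R)\to0$. By
Theorem~\ref{thm:friction}, the fraction of the width of the disc that stops a
robot facing its goal tends to $\max\{0,(m-1)/(m+1)\}$. The two sides of $m=1$
thus fail differently. Overpriced turning stops robots that approach the disc
facing the goal. For $\frac12\le m<1$, all such robots with $b_0>0$ reach the
goal, and the traps of Proposition~\ref{prop:tol}(iii) hold robots that drive in
reverse.\hfill$\bullet$
\end{remark}

\section{Deadlocks of Teams}

We now show that $m=1$ is also singled out by inter-agent collision avoidance.
Part (i) below extends the two-agent instability of~\cite{JSW} by rotating a
whole cluster. Parts (ii) and (iii) treat the multipliers as stresses on a
framework, in the manner of~\cite{CW}.

\begin{theorem}[Traps of widely spaced formations]\label{thm:team}
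Consider $N\ge2$ robots with a common weight~\eqref{eq:m}, under~\eqref{eq:nom}
and~\eqref{eq:team}, with any $\alpha>0$ and $\epsilon\ge0$. Let
$\rho=\min_{i\ne j}\norm{q_i-q_j}$.
\begin{enumerate}
\item If $m=1$ and $\rho>N(N+1)d$, there is no trap.
\item If $|m-1|\ge2l/d$ and $\rho\ge2d$, there is a trap.
\item If $m\ne1$, $N\ge8$, and $(N-3)^2>12l/(d\,|m-1|)$, there is a nonempty open
set of configurations $\bar q$ of $N$ distinct points such that, for each of
them, the goals $q=s\bar q$ have a trap for all sufficiently large $s$.
\end{enumerate}
\end{theorem}
\begin{proof}
First we show (i). Here $M=I$. Comparing the optimizer with the feasible point
$(w,z)=0$ shows that $V=\frac12\norm{p-q}^2$ is nonincreasing. The positions that
satisfy~\eqref{eq:balance} with a given set of contacts form a semialgebraic set,
which is a finite union of connected smooth manifolds~\cite{BCR}. On each of them
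$dV=\lambda^TA\,dp=0$. So $V$ takes finitely many values at equilibria, and all
equilibria near a given one share its value. It follows that the position of a
trap is a local minimizer of $V$ on the safe set.

At a deadlock, $F_i=\sum_j\lambda_{ij}(p_j-p_i)$. Take a connected component of
the contact graph with $K\ge2$ robots, and restrict all sums to it. Place the
origin at a central vertex of a spanning tree, so that $\norm{p_i}\le Kd/2$.
Rotating the component by a small angle $\vartheta$ preserves safety. Since
$\sum F_i^TJp_i=0$ and $\sum F_i^Tp_i=-d^2\sum_{i<j}\lambda_{ij}$, the rotation
changes $V$ by
\[
(1-\cos\vartheta)\Big(\textstyle\sum_i\norm{p_i}^2-d^2\sum_{i<j}\lambda_{ij}\Big).
\]
Any two robots of the component satisfy $\norm{F_i}+\norm{F_j}\ge\rho-Kd>K^2d$.
Hence
\[
d^2\sum_{i<j}\lambda_{ij}\ge\frac d2\sum_i\norm{F_i}>\frac{K^3d^2}{4}\ge\sum_i\norm{p_i}^2 .
\]
The rotation decreases $V$, so the deadlock is not a trap.

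For (ii) and (iii) we take all robots aligned. Then~\eqref{eq:balance} reads
$F=F(\lambda):=-A^T\lambda$. By~\eqref{eq:aligned}, $Q(x)=Q_\lambda(x)-x^TMx$,
where
\[
Q_\lambda(x)=\sum_{i<j}\lambda_{ij}\norm{x_i-x_j}^2
-\frac{|m-1|}{l}\sum_i\frac{(x_i^TJF_i(\lambda))^2}{\norm{F_i(\lambda)}} .
\]
This form is continuous and positively homogeneous of degree one in $\lambda$.

To show (ii), choose labels and coordinates so that a closest pair of goals is
$q_1=-q_2=(\rho/2,0)$. Let $p_1=-p_2=(-d/2,0)$, and put the other robots at their
goals. By the parallelogram law, these goals are at distance at least
$\sqrt3\rho/2>3d/2$ from the origin. The only contact is thus $(1,2)$, with
$\lambda_{12}=\norm{F_1}/d>0$. For $x\in\ker A$, let $y_1,y_2$ be the second
coordinates of $x_1,x_2$. Then
\[
Q_\lambda(x)=\norm{F_1}\Big(\frac{(y_1-y_2)^2}{d}-\frac{|m-1|}{l}(y_1^2+y_2^2)\Big)\le0 .
\]
So $Q$ is negative definite on $\ker A$, and Lemma~\ref{lem:test} applies.

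To show (iii), let $p$ be the strip $p_k=d\,(k/2,(-1)^k\sqrt3/4)$, $k=1,\dots,N$,
translated to have centroid zero. Its $2N-3$ contacts are the pairs $(k,k+1)$ and
$(k,k+2)$. For $x\in\ker A$, the velocities $x_1,x_2$ satisfy one constraint and
successively determine $x_3,x_4,\dots$. Hence $A$ has independent rows, and
$\ker A$ consists of the rigid motions $x_k=x_0+\varpi Jp_k$.

Let $\lambda$ equal $1$ on the disjoint contacts $(1,3)$, $(4,5)$, $(N-2,N)$, and
$0$ elsewhere. For a rigid motion, the first sum in $Q_\lambda$ is $3d^2\varpi^2$.
The vectors $F_1,F_3,F_{N-2},F_N$ are horizontal and have length $d$. The second
coordinates $y_k$ of the $x_k$ satisfy $y_N-y_1=\varpi d(N-1)/2$ and
$y_{N-2}-y_3=\varpi d(N-5)/2$. The second sum is therefore at least
\[
d^3\varpi^2\,\frac{(N-1)^2+(N-5)^2}{8}\ge d^3\varpi^2\,\frac{(N-3)^2}{4}.
\]
By the hypothesis on $N$, $Q_\lambda(x)<0$ if $\varpi\ne0$. The same holds for a
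nonzero translation, since $F_1$ and $F_4$ are not parallel. By continuity, we
may perturb $\lambda$ so that all its entries are positive and $Q_\lambda$ remains
negative definite on $\ker A$.

Consider the map $(\lambda,c,\vartheta)\mapsto\bar q$ given by
$\bar q_k=c+R_\vartheta F_k(\lambda)$. At $\vartheta=0$, the range of its
derivative contains $(\ker A)^\perp$ and the translations. It also contains
$(JF_k)_k$, whose inner product with $(Jp_k)_k$ is
$-d^2\sum_{i<j}\lambda_{ij}\ne0$. The map is thus a local diffeomorphism. The
image of a small neighborhood contains a nonempty open set of configurations of
distinct points.

For such a $\bar q$, choose coordinates in which $c=0$ and $\vartheta=0$, and
place the robots at $p$. Since $p$ is orthogonal to the rigid motions,
$p=A^T\lambda^0$ for some $\lambda^0$. Hence $s\bar q-p=F(s\lambda+\lambda^0)$. For
large $s$, the multipliers $s\lambda+\lambda^0$ are positive, and
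$Q_{s\lambda+\lambda^0}=sQ_{\lambda+\lambda^0/s}$ is negative definite on
$\ker A$. Lemma~\ref{lem:test} gives a trap.
\end{proof}

\section{Implications for Parameter Tuning}

\subsection{Choice of the Weight}
Take the values $l=0.2$ and $d=1$ of~\cite{MNC}, the nominal
controller~\eqref{eq:nom}, and $\Gamma=\diag(\gamma,1)$. Then $m=25/\gamma^2$, and
the reported value $\gamma=5$ gives exactly $m=1$. By
Proposition~\ref{prop:tol}, a disc of radius $2$ has a trap for every goal unless
$4.76<\gamma<5.28$. By Theorem~\ref{thm:team}, every formation with $\rho\ge2$ has
a trap unless $4.22<\gamma<6.46$. The unweighted cost $\gamma=1$ gives $m=25$, a
friction coefficient $\tan\psi^*=2.4$, and a limiting capture width of $12/13$ of
the disc.

\subsection{Choice of the Nominal Controller}
The experiments in~\cite{MNC} do not use~\eqref{eq:nom}. They use a steering law
based on~\cite{ACBB}, of the form
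\begin{equation}\label{eq:steer}
v_{\rm nom}=k_r\,e^T(q-p),\qquad \omega_{\rm nom}=\Omega(\theta,\beta),
\end{equation}
where $k_r>0$, $\beta$ is the bearing of $q-p$, and $\Omega$ is smooth on a dense
open set. For example, let $\Omega=k_\omega(\beta-\theta)$ near $\beta=\theta$,
with $k_\omega>0$. At a deadlock where the robot faces the goal,~\eqref{eq:m}
and~\eqref{eq:Lgen} give
\[
\Lambda=k_rD\,(1/R+1/l)-m\,k_\omega(1+l/D).
\]
Lowering $m$ enough destabilizes this head-on deadlock, in agreement with the
observation in~\cite{MNC}. However, tuning cannot remove all the traps
of~\eqref{eq:steer}.

\begin{proposition}[Steering laws always have traps]\label{prop:steer}
Consider one robot under~\eqref{eq:qp} and~\eqref{eq:steer}. For every weight with
$\sup_\xi\cond M(\xi)<\infty$, some environment with a single disc has a trap.
\end{proposition}
\begin{proof}
Let $\bar\eta=JMe/\norm{Me}$ and $B=\bar\eta^T\Lc_{\bar\eta}(Me)$. Suppose that
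$B\equiv0$, and follow~\eqref{eq:dyn} with $w=\bar\eta(\xi)$. The direction of $Me$
is then constant, and so is $\bar\eta$. Hence
\[
\tfrac{d}{dt}(e^T\bar\eta)=\big(1-(e^T\bar\eta)^2\big)/l .
\]
Since $\bar\eta^TMe=0$ excludes $e=-\bar\eta$, we get $e\to\bar\eta$. But
$\bar\eta^TMe=0$ also implies $\norm{e-\bar\eta}\ge1/\cond M$, a contradiction.

Thus $B\ne0$ on a nonempty open set. Choose $\xi$ in this set and a unit vector
$\hat q$, of bearing $\beta$, such that $\Omega$ is smooth near $(\theta,\beta)$
and $\sigma=e^T\hat q$ satisfies $\sigma B<0$. Fix $R>\norm{Me}/|B|$ and let
$q=p+D\hat q$. As $D\to\infty$, the map $F/(k_rD)$ converges to $(e^T\hat q)e$ in
$C^1$ near $\xi$. Place a disc of radius $R$ with outward normal $-MF/\norm{MF}$
at $p$. For large $D$, the goal lies outside the disc and $\xi$ is a deadlock.
By~\eqref{eq:Lgen} and $\bar\eta^TMe=0$,
\[
\Lambda/(k_rD)\to|\sigma|\,\norm{Me}/R+\sigma B<0 .
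\]
By Lemma~\ref{lem:test}, $\xi$ is a trap for large $D$.
\end{proof}

For one robot among disjoint discs, it therefore suffices to keep the weight
of~\cite{MNC} and to replace~\eqref{eq:steer} by~\eqref{eq:nom}.
Theorem~\ref{thm:class} then gives almost global convergence for every barrier
slope, without intermediate waypoints.

\section{Conclusions}
We have characterized the goal-independent input weights for which a unicycle,
under proportional feedback on its look-ahead point, converges almost globally in
every environment of disjoint discs. For constant diagonal weights, we have shown
that overpriced turning acts as static friction on a disc, and that every
mistuning traps some teams with arbitrarily widely spaced goals. The results on
teams concern fixed goals and the exact optimizer of the network problem. They do
not cover the transients of the mismatch variables, and for $m=1$ they exclude
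traps without establishing almost global convergence. It remains open whether the
team size in Theorem~\ref{thm:team}(iii) has the optimal order, and how input
bounds and noncircular obstacles modify the friction law.

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:conv}]
The function $g$ is quadratic in $p$, its Hessian is $\alpha-2$ times the
identity, and $g(q)>0$. Where $g>0$, the point $p$ moves straight toward $q$.
Suppose that a solution passes from $g=0$ to $g>0$. If $\alpha\ge2$, convexity
shows that $g$ keeps increasing along the rest of the segment to $q$. If
$\alpha<2$, concavity and $g(q)>0$ show that $g$ stays positive on it. Hence $I$
is an interval, and $p(t)\to q$ unless $I$ is unbounded.

Let $I$ be unbounded. Then $\dot h=-\alpha h$ on $I$, so $r-R$ and $\dot r$ are
$O(\exp(-\alpha t))$, and $w$ is bounded. Let $\sigma(t)$ be a continuous polar
angle of $p(t)$. Since $g(Rq/\norm q)>0$, the solution eventually avoids the ray
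from the origin through $q$, so $\sigma$ is bounded. By~\eqref{eq:dyn},
\[
l\dot\theta=R\cos(\theta-\sigma)\,\dot\sigma+O(\exp(-\alpha t)).
\]
Let $\Theta(\sigma,c)$ solve $l\,\partial_\sigma\Theta=R\cos(\Theta-\sigma)$ with
$\Theta(0,c)=c$. This function is analytic and satisfies
$\partial_c\Theta\ge\exp(-R|\sigma|/l)$. Write $\theta(t)=\Theta(\sigma(t),c(t))$.
Then $\dot c=O(\exp(-\alpha t))$, so $c(t)$ has a limit $c_\infty$.

Consequently $\dot\sigma=\Psi(\sigma)+o(1)$, where $\Psi(\sigma)$ is the angular
velocity of $p$ given by the formula in~\eqref{eq:active} at $r=R$ and
$\theta=\Theta(\sigma,c_\infty)$. The function $\Psi$ is analytic on $\real$. It is
nonzero where $F$ is tangent to the circle, because $w=F$ there.

If $\liminf\sigma<\limsup\sigma$, every intermediate value is crossed in both
directions at arbitrarily large times. Then $\Psi$ vanishes on an interval, which
contradicts analyticity. Hence $\sigma$ and $\theta$ converge. The limit state is
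an equilibrium on the circle, and so it is a deadlock.
\end{proof}

\end{document}
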